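# When Can Feedback Erase Memory? Noise Thresholds for Non-Markovian Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A controllable integer-order system can be made to forget a disturbance in finitely many steps, so feedback keeps it bounded in probability under any i.i.d. noise. A *fractional-order linear time-invariant* (FOLTI) system remembers each disturbance with a power-law weight. We ask how much of this memory a controller can erase, and hence how heavy the noise may be. The answer is governed by the exact finite-memory relations that the system satisfies, and through them by the arithmetic of its orders. Under a Hautus stabilizability condition, we prove that: (i) without such a relation, state and input can be made to decay exponentially outside a set of times of arbitrarily small density, and one controller tolerates all noise with slightly more than a logarithmic moment; (ii) with such a relation, there is an exact and computable moment threshold; and (iii) a logarithmic moment is always necessary. For example, two cascaded integrators of order $1/2$ can withstand symmetric $p$-stable noise exactly when $p>2/3$. For any other common order in $(0,1)$, they can withstand every $p>0$.

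## 1. Introduction

Fractional-order models describe processes whose distant past continues to matter, such as physiological signals and viscoelastic materials. In a FOLTI system of order $\alpha$, the state from $k$ steps ago enters the dynamics with weight of order $k^{-1-\alpha}$. A rare but very large disturbance can therefore be felt for a very long time.

Zhang et al. (2025) solve the finite-horizon linear quadratic regulator (LQR) problem for these systems and learn its solution from data. They test the learned controller under several noise laws, including Cauchy and sinc-squared noise. For these two laws the expected quadratic cost is infinite, which raises a question that comes before optimality. *How heavy can the noise be before no controller can keep a FOLTI system in check?* For a controllable integer-order system there is no limit, because deadbeat feedback makes the state depend on only the last few disturbances.

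Earlier results suggest a simple answer in the fractional case (see related work in Appendix A). Stable fractional systems decay algebraically (Matignon, 1996), and they cannot be brought exactly to rest (Lü & Zuazua, 2016). A filter with weights $k^{-1-\alpha}$ needs noise with a moment of order $1/(1+\alpha)$ (Kokoszka & Taqqu, 1995; Vollenbröker, 2012). One would expect this moment to be the threshold for control too.

We show that this expectation is usually wrong. Short, scheduled bursts of input can cancel the memory almost perfectly between the bursts. The only algebraic obstruction is a linear combination of finitely many recent states and inputs that the control cannot influence. For a controllable system with one order $\alpha$, such a combination exists exactly when $\alpha$ is rational with denominator at most the controllability index.

The contributions are as follows: (i) We determine which FOLTI systems can be made to forget exponentially fast at almost all times. (ii) We find the critical tail index of the noise over all causal controllers, for arbitrary dimensions and orders. (iii) We prove a universal logarithmic moment barrier, which is exact for fully actuated systems. (iv) We make the criterion explicit for equal orders and for rationally independent orders.

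## 2. Preliminaries and Problem Formulation

We identify a sequence $(f_k)_{k\ge0}$ with the power series $f=\sum_k f_kz^k$, and write $s=1-z$. Matrix norms are operator norms. Unless indicated otherwise, the positive constants $c,C$ depend only on the system.

### 2.1. Grünwald–Letnikov Difference Operator

Let $\psi(\beta,j)$ be the coefficient of $z^j$ in $s^\beta$. For $\alpha\in(0,1)^n$, define
$$\Delta^\alpha x_k=\sum_{j=0}^k\operatorname{diag}\big(\psi(\alpha_1,j),\dots,\psi(\alpha_n,j)\big)\,x_{k-j}.$$
Thus $\Delta^\alpha$ is multiplication by $D=\operatorname{diag}(s^{\alpha_1},\dots,s^{\alpha_n})$.

### 2.2. Fractional-Order Linear Time-Invariant System

The system is
$$\Delta^\alpha x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m,$$
with known parameters, deterministic $x_0$, and i.i.d. noise $w_k$. Put $y_k=(x_k,u_k)$, $v_0=x_0$, and $v_{k+1}=w_k$. The dynamics become
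$$My=v,\qquad M=[\,F,\ -zB\,],\qquad F=D-zA.\tag{1}$$

**Assumption 2.1 (Stabilizability).** $M(z)$ has rank $n$ whenever $|z|\le1$ and $z\ne1$.

This is the Hautus condition with the point $z=1$ exempted.

### 2.3. Finite-Memory Relations

The solutions of $My=0$ are the series $y=HY$, where $Y$ is arbitrary and
$$H=\begin{bmatrix}z\operatorname{adj}(F)B\\ \det(F)\,I_m\end{bmatrix}=\sum_{\gamma\in\mathcal G}s^\gamma H_\gamma(z).$$
The sum groups the powers of $s$ by their fractional parts. So $\mathcal G\subset[0,1)$ is finite and each $H_\gamma$ is a polynomial matrix.

**Definition 2.2 (Finite-memory relation).** A *relation* is a row $\varphi\in\mathbb R[z]^{1\times(n+m)}$ with $\varphi H=0$.

A relation is an ordinary difference equation obeyed by every noise-free trajectory that starts from zero. Let
$$d=n+m-\operatorname{rank}_{\mathbb R(z)}[H_\gamma]_{\gamma\in\mathcal G},$$
where the blocks $H_\gamma$ are placed side by side. Lemma 3.1 shows that $d$ counts the independent relations.

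### 2.4. Problem Formulation

A *controller* chooses $u_k$ as a measurable function of $x_0,\dots,x_k$ and a random seed independent of the noise.

**Definition 2.3 (Tolerable noise).** A controller *tolerates* a noise law if $y$ is bounded in probability:
$$\lim_{t\to\infty}\sup_k\mathbb P(|y_k|>t)=0.$$
The law is *tolerable* if some controller tolerates it.

We study two problems.

**(i) Forgetting.** Without noise, how quickly can $y_k$ be made to decay?

**(ii) Noise tolerance.** Which noise laws are tolerable?

To state explicit thresholds, we call the noise *standard* if its coordinates are independent copies of a symmetric random variable $W$ that is not identically zero.

## 3. Methodology

### 3.1. The Memory That Feedback Cannot Reach

**Lemma 3.1 (Residual filter).** The relations have a basis given by the rows of a $d\times(n+m)$ polynomial matrix $P=[P_x,P_u]$, which has a polynomial right inverse $S$. Under every controller,
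$$Py=\Lambda v,\qquad \Lambda=P_xF^{-1}.\tag{2}$$
Suppose that $d\ge1$ and Assumption 2.1 holds. In the expansion of $\Lambda$ in powers of $s$, there is a least exponent $\gamma_*\notin\{0,1,2,\dots\}$, and
$$\Lambda_k=(\Lambda_*+o(1))\,k^{-1-\gamma_*},\qquad \Lambda_*\ne0.\tag{3}$$
If also $\operatorname{rank}[A,B]=n$, then $\gamma_*\ge\min_i\alpha_i$.

The proof is in Appendix B.2. When $d=0$, the matrices $P,S,\Lambda$ are empty and conditions on $\Lambda v$ are void. The next two theorems show that the memory not carried by $\Lambda$ can be erased.

**Theorem 3.2 (Forgetting dichotomy).** Let Assumption 2.1 hold, and let the noise be zero.

(a) Suppose $d=0$. For every sufficiently small $\delta>0$, there is a set of times of upper density at most $4\delta$ such that, from every $x_0$, some input achieves
$$|y_k|\le e^{-\delta^6k/8}|x_0|$$
at all times outside that set.

(b) Suppose $d\ge1$ and $\Lambda_*x_0\ne0$. For every input and all large $k$,
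$$\max_{0\le j\le\deg P}|y_{k-j}|\ge c\,|\Lambda_*x_0|\,k^{-1-\gamma_*}.$$

The proof is in Appendix B.4. The exceptional set in (a) is needed. If $y$ decayed exponentially at all times, both $x$ and $Dx$ would be holomorphic at $z=1$, forcing $x=0$.

### 3.2. Noise Thresholds

**Theorem 3.3 (Tolerable noise).** Let $\ell=\log^+|w_0|$.

(a) For every FOLTI system, if the noise is tolerable, then $\Lambda v$ is bounded in probability and $\mathbb E\ell<\infty$.

(b) Under Assumption 2.1, a single randomized, linear, time-varying controller tolerates every noise law for which $\Lambda v$ is bounded in probability and
$$\mathbb E\big[\ell\log^7(2+\ell)\big]<\infty.\tag{4}$$

(c) If $\operatorname{rank}B=n$, the noise is tolerable if and only if $\mathbb E\ell<\infty$.

**Corollary 3.4 (Exact moment threshold).** Let Assumption 2.1 hold. If $d=0$, every noise law with a finite moment of some positive order is tolerable. If $d\ge1$, standard noise is tolerable if and only if
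$$\gamma_*>-\tfrac12\qquad\text{and}\qquad\mathbb E|W|^{1/(1+\gamma_*)}<\infty.$$

The proofs are in Appendices B.5 and B.6. In particular, Assumption 2.1 and $\operatorname{rank}[A,B]=n$ together guarantee that standard Cauchy and sinc-squared noise are tolerable.

Linear time-invariant feedback is more limited, even with infinite memory.

**Proposition 3.5 (Time-invariant feedback).** Consider standard noise with $\liminf_{t\to\infty}t^p\,\mathbb P(|W|>t)>0$. No controller $u=K(z)x$, with $K$ a power series, tolerates it in either of these cases:

(a) $\operatorname{rank}[A,B]<n$ and $p\le1$;

(b) $\operatorname{rank}B<n$ and $p\le1/(1+\max_i\alpha_i)$.

The proof is in Appendix B.6.

**Remark.** The controller in Theorem 3.3(b) works on windows of geometrically growing length. A burst at the start of a window excites modes that lie on other Riemann sheets of $H$. Together these modes span every direction allowed by the relations, so they can cancel the inherited memory in those directions. A second burst at the end of the window removes the lasting effect of the cancellation itself.

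### 3.3. Dependence on the Fractional Orders

**Theorem 3.6 (Explicit criteria).**

(a) Suppose all orders equal $\alpha$ and $(A,B)$ is controllable. Let $\kappa$ be the least integer with $\operatorname{rank}[B,AB,\dots,A^{\kappa-1}B]=n$. Let $q$ be the reduced denominator of $\alpha$, with $q=\infty$ for irrational $\alpha$. Then Assumption 2.1 holds, and
$$d\ge1\iff q\le\kappa.$$
If $q\le\kappa$, then $\gamma_*=\alpha$. For every $q$, some static gain tolerates all standard noise with $\mathbb E|W|^{1/(1+\alpha)}<\infty$.

(b) Suppose $1,\alpha_1,\dots,\alpha_n$ are linearly independent over $\mathbb Q$. Draw an edge $j\to i$ when $A_{ij}\ne0$, and call $i$ *actuated* when row $i$ of $B$ is nonzero. Then $d=0$ if and only if every node is reachable from an actuated node.

The proof is in Appendix B.7. The criterion in (b) holds for every choice of the nonzero weights.

## 4. Examples

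**Equal orders.** Take a system as in Theorem 3.6(a) with $\operatorname{rank}B<n$, and standard $p$-stable noise with $0<p<2$. The tolerable indices are exactly as follows.

| Order | Linear time-invariant controllers | All controllers |
|---|---|---|
| $q\le\kappa$ | $p>1/(1+\alpha)$ | $p>1/(1+\alpha)$ |
| $q>\kappa$ | $p>1/(1+\alpha)$ | every $p>0$ |

**Two integrators in cascade.** With superscripts denoting coordinates, consider
$$\Delta^{\alpha_1}x^1_{k+1}=x^2_k+w^1_k,\qquad \Delta^{\alpha_2}x^2_{k+1}=u_k+w^2_k.$$
Here $H=(z^2,\ zs^{\alpha_1},\ s^{\alpha_1+\alpha_2})^\top$, so $d=0$ unless $\alpha_1+\alpha_2=1$. In that case (2) reads
$$x^1_k-x^1_{k-1}-u_{k-2}=\Delta^{\alpha_2}v^1_k+v^2_{k-1}.$$
Thus $\gamma_*=\alpha_2$, which gives the threshold $2/3$ when both orders are $1/2$.

**Two integrators sharing an input.** Let $A=0$ and $B=(1,1)^\top$, so that $H=(zs^{\alpha_2},\ zs^{\alpha_1},\ s^{\alpha_1+\alpha_2})^\top$. If both orders equal $\alpha$, then $x^1-x^2$ is the only independent relation and $\gamma_*=-\alpha$. Standard Gaussian noise is then tolerable exactly when $\alpha<1/2$. If the orders differ, then $d=0$, and Gaussian noise is always tolerable.

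The last conclusion cannot be upgraded to bounded moments. Under any controller,
$$s^{\alpha_1-1}x^1-s^{\alpha_2-1}x^2=s^{-1}(v^1-v^2).$$
The right side is a random walk with mean absolute value of order $\sqrt k$. The left side has mean absolute value at most $Ck^{1-\min_i\alpha_i}\sup_j\mathbb E|x_j|$. Hence $\sup_j\mathbb E|x_j|=\infty$ when both orders exceed $1/2$.

## 5. Conclusion

The memory of a stabilizable FOLTI system splits into two parts. The part visible through finite-memory relations is unaffected by control and sets an exact moment threshold. The rest can be erased at almost all times, and then only a logarithmic barrier remains.

**Limitation:** When $d=0$ and $\operatorname{rank}B<n$, our necessary and sufficient conditions differ by a factor $(\log\log|w_0|)^7$ inside the expectation. We leave this gap open; it does not affect power-law tails. The controller needs exact parameters and may use very large bursts. It establishes what feedback can achieve, and is not proposed as a practical design.

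## A. Related Work

Stability tests for discrete-time fractional systems are given by Stanisławski & Latawiec (2013) and Busłowicz & Ruszewski (2013). Zhang et al. (2025; 2026) study finite-horizon control and identification. Lü & Zuazua (2016) prove that exact control to rest fails in continuous time. Theorem 3.2 gives a positive counterpart in discrete time, together with its exact obstruction.

The closest moment conditions concern a fixed filter. They include the logarithmic condition for ARMA equations (Brockwell & Lindner, 2010) and the power condition for fractional ARMA equations (Kokoszka & Taqqu, 1995; Vollenbröker, 2012). Ye & Tang (2026) treat heavy-tailed disturbances in integer-order control. We know of no earlier threshold for fractional systems that ranges over all controllers. That time variation can remove obstructions to time-invariant feedback is classical (Anderson & Moore, 1981).

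Lemma B.2 belongs to the family of nonlocal approximation theorems of Dipierro et al. (2017) and Bucur (2017). The independence of fractional powers whose orders differ by nonintegers also underlies the entanglement principle of Feizmohammadi, Krupchyk and Uhlmann, extended by Feizmohammadi & Lin (2024). Those results are qualitative and set in the continuum. Here we need exponential accuracy in discrete time and control of the entire future.

Several techniques are borrowed. We specify controllers by their disturbance responses, as in Anderson et al. (2019). Lemma B.2 uses Carleman's device of a quenching exponential. Lemma B.4 combines Sturm's counting of sign changes (see Angenent, 1988) with a lattice analogue of the extension method of Caffarelli & Silvestre (2007).

## B. Theorems and Proofs

### B.1. Published Results Used

A *slit disc* is a set $\{|z|<\rho\}\setminus[1,\rho)$ with $\rho>1$.

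**(F1)** (Flajolet & Odlyzko, 1990.) Let $f$ be holomorphic on a slit disc. Suppose $f$ equals a polynomial plus $as^\gamma+o(|s|^\gamma)$ as $z\to1$, where $\gamma\notin\{0,1,\dots\}$. Then $f_k=(a/\Gamma(-\gamma)+o(1))k^{-1-\gamma}$.

**(F2)** (Newman & Rivlin, 1976; Sachdeva & Vishnoi, 2014.) For positive integers $a,N$, some polynomial $Q_a$ of degree at most $N$ satisfies $|t^a-Q_a(t)|\le2e^{-N^2/(2a)}$ on $[-1,1]$.

**(F3)** (Gauss's continued fraction; Wall, 1948.) For $0<\beta<1$,
$$\frac{1-s^\beta}{\beta z}=\cfrac1{1-\cfrac{b_1z}{1-\cfrac{b_2z}{1-\cdots}}},\qquad b_{2j-1}=\frac{j-\beta}{4j-2},\quad b_{2j}=\frac{j+\beta}{4j+2}.$$
The coefficient of $z^k$ is the total weight of the $2k$-step nearest-neighbor paths on $\{1,2,\dots\}$ from $1$ to $1$. An up step has weight $1$, and a step from $j+1$ to $j$ has weight $b_j$ (Flajolet, 1980).

**(F4)** (Kallenberg, 2002, Chapter 4.) The partial sums of independent symmetric real variables $X_a$ are bounded in probability if and only if $\sum_a\mathbb E\min(1,X_a^2)<\infty$.

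**(F5)** (Żelazko, 1960.) For $0<p\le1$, the functions on the unit circle with Fourier coefficients in $\ell^p$ form an algebra. It contains the reciprocal of each of its nowhere-vanishing members.

### B.2. Proof of Lemma 3.1

Let $\mathcal R=\mathbb R[z,s^{\alpha_1},\dots,s^{\alpha_n}]$. A nonzero element of $\mathcal R$ is a finite sum of real powers of $s$. Near $s=0$, its modulus is therefore comparable to a power of $|s|$ on every sheet.

**Lemma B.1 (Right inverse).** Under Assumption 2.1, there is a real series $Z^0$ with $MZ^0=I$. It is holomorphic on a slit disc and satisfies $\|Z^0\|\le C|s|^{-C}$ there. Away from $z=1$, it is continuous up to the outer circle and each side of the cut.

*Proof.* Let $m_J$ range over the $n\times n$ minors of $M$, with $m_0=\det F$. Padding adjugates with zero rows gives matrices $G_J$ over $\mathcal R$ with $MG_J=m_JI$.

Since $m_0(0)=1$, the function $m_0$ has finitely many zeros in $\{|z|\le1\}\setminus\{1\}$. Apart from these and possibly $z=1$, it has no zeros in the closure of a slightly larger slit disc. At each of the finitely many zeros, some $m_J$ is nonzero. Hermite interpolation therefore gives polynomials $a_J$ such that $1-\sum_Ja_Jm_J$ vanishes there to at least the order of $m_0$. Take
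$$Z^0=\sum_Ja_JG_J+\frac{1-\sum_Ja_Jm_J}{m_0}\,G_0,$$
and replace its Taylor coefficients by their real parts. $\square$

*Proof of Lemma 3.1.* Put $g=|\mathcal G|$. One turn around $z=1$ multiplies $s^\gamma$ by $e^{2\pi i\gamma}$. The Vandermonde matrix $(e^{2\pi ij\gamma})_{1\le j\le g,\ \gamma\in\mathcal G}$ is invertible. Hence each $s^\gamma H_\gamma$ is a constant linear combination of the values of $H$ on $g$ consecutive sheets. In particular, $\varphi H=0$ if and only if $\varphi H_\gamma=0$ for all $\gamma$.

By the Smith normal form, there is a unimodular polynomial matrix $U$ such that the last $d$ rows of $U[H_\gamma]$ vanish and its other rows are independent. Let $P$ be the last $d$ rows of $U$, and let $S$ be the last $d$ columns of $U^{-1}$. The identity $PH=0$ says $P_u=-zP_xF^{-1}B$. Thus $P=\Lambda M$, which proves (2).

Under Assumption 2.1, $\Lambda=PZ^0$ is holomorphic on a slit disc. Its entries are quotients of elements of $\mathcal R$. Expanding the denominators geometrically gives a convergent expansion near $s=0$, with exponents increasing to infinity.

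Suppose all exponents were nonnegative integers. Then both $\Lambda$ and $\Lambda D=P_x+z\Lambda A$ would be single-valued near $1$. No $\alpha_i$ is an integer, so every column of $\Lambda$ would vanish, contradicting $P\ne0$. Hence $\gamma_*$ exists, and (F1) gives (3).

Finally, $M(1)=-[A,B]$. If this has rank $n$, then $\Lambda=PG_J/m_J$ for some $J$ with $m_J(1)\ne0$. Every exponent of $\Lambda$ is then a nonnegative integer combination of $1,\alpha_1,\dots,\alpha_n$, so $\gamma_*\ge\min_i\alpha_i$. $\square$

Define $\Pi=I-SP$. Its columns lie in $\ker P$. By a dimension count, this kernel is the column span of $[H_\gamma]$ over $\mathbb R(z)$. Consequently, for some rational matrices $R_\gamma$,
$$\Pi=\sum_\gamma H_\gamma R_\gamma,\qquad \Pi H=H,\qquad Z^0=S\Lambda+\Pi Z^0.\tag{5}$$

### B.3. Erasing the Memory

Fix a sufficiently small $\delta_0>0$, depending only on the system. Call $(\delta,L)$ *admissible* if $0<\delta\le\delta_0$ and $L\ge\delta^{-12}$ is an integer. Write $r=\delta^5$. Then $r\delta L\ge\sqrt L$ and $1/r\le L$. Each factor $CL^Cr^{-C}$ below is therefore at most $e^{r\delta L/10}$.

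**Lemma B.2 (One window).** Let $(\delta,L)$ be admissible. For $|\xi-1|\le r$, there is a complex matrix polynomial $Y_\xi$ of degree at most $L$, continuous in $\xi$, such that
$$\|(HY_\xi)_k-\Pi(\xi)\xi^{-k}\|\le e^{-10rL}\qquad\text{for }\delta L\le k\le(1-\delta)L,\tag{6}$$
$$\|Y_\xi(z)\|\le e^{-10rL}z^L\qquad\text{for real }z\ge1.\tag{7}$$

*Proof.* **Step 1: exciting a mode on another sheet.** Use the coordinate $z=1-re^\omega$. Then $H$ is an entire function of $\omega$, written $H[\omega]$, and the principal sheet is $|\operatorname{Im}\omega|<\pi$. Define
$$\Omega=\{|\operatorname{Im}\omega|<\pi\}\cup\{\operatorname{Re}\omega<\log3,\ -\pi<\operatorname{Im}\omega<2\pi(g+2)\},$$
$$\Sigma=\{\log2+it:\ 2\pi\le t\le2\pi(g+1)\}.$$
So $\Omega$ is a strip with one step, and $\Sigma$ is a compact subset of it. Neither depends on $r$ or $L$.

Let $\Psi$ map $\Omega$ conformally onto the right half-plane, sending its left end to $0$ and its right end to $\infty$. Scale $\Psi$ so that $\operatorname{Re}\Psi\ge1$ on $\Sigma$. It is continuous up to $\partial\Omega$, where $\operatorname{Re}\Psi=0$. In the coordinate $e^{-\omega/2}$, the right end is a half-disc. By reflection, $1/\Psi$ extends across the diameter with a simple zero at the center. Therefore $|\Psi(\omega)|\le C(1+e^{\operatorname{Re}\omega/2})$.

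For $\omega_0\in\Sigma$, put $\zeta=1-re^{\omega_0}$ and
$$\chi=\frac{\zeta}{1-\zeta}\cdot\frac{\exp\big(20rL(\Psi(\omega)-\Psi(\omega_0))\big)}{\omega-\omega_0}.$$
On the principal sheet, this is a holomorphic function of $z\notin[1,\infty)$. There,
$$|\chi|\le Cr^{-1}e^{C\sqrt rL}\qquad\text{for }|z|\le2.\tag{8}$$
By Cauchy's estimate, its Taylor coefficients $\chi_j$ at $z=0$ obey the same bound.

Apply the residue theorem to $H\chi z^{-k-1}dz$ on $\{\omega\in\Omega:|z|<2\}$. The left end contributes nothing, since $dz=-re^\omega d\omega$. The point $z=0$ occurs only once, because $3r<1$, and its residue is $(H\chi)_k$. The only other pole is $\omega_0$, with residue $-H[\omega_0]\zeta^{-k}$.

The boundary has bounded length in the variable $z$. On its part in $\partial\Omega$, we have $|z|\ge1-3r$ and $|\chi|\le Cr^{-1}e^{-20rL}$. For $k\le L$, this part contributes at most $Cr^{-1}e^{-16rL}$. The remaining part lies on $|z|=2$ in the principal sheet. For $k\ge\delta L$, it contributes at most $Cr^{-1}e^{C\sqrt rL}2^{-\delta L}$ by (8). Since $\sqrt r=\delta^{5/2}$ and $\delta_0$ is small,
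$$\|(H\chi)_k-H[\omega_0]\zeta^{-k}\|\le Cr^{-1}e^{-16rL}\qquad(\delta L\le k\le L).\tag{9}$$

**Step 2: switching the mode off.** Use (F2) with $N=\lceil\delta L/2\rceil<\delta L$, and set
$$\widetilde\chi_{\omega_0}(z)=\sum_{0\le j\le(1-\delta)L}\chi_j\big(z^j-z^LQ_{L-j}(1/z)\big).$$
This polynomial has degree at most $L$. It agrees with $\chi$ in all coefficients of index at most $(1-\delta)L$, so it satisfies (9) for $\delta L\le k\le(1-\delta)L$. For real $z\ge1$,
$$|z^{-L}\widetilde\chi_{\omega_0}(z)|\le CLr^{-1}e^{C\sqrt rL-\delta^2L/8}\le CLr^{-1}e^{-16rL}.\tag{10}$$

**Step 3: combining the sheets.** For $0\le t\le2\pi$, the point $\zeta=1-2re^{it}$ has the lifts $\omega_j=\log2+i(t+2\pi j)\in\Sigma$, for $1\le j\le g$. For small $\delta_0$, the rational matrices in (5) satisfy $\|R_\gamma(\zeta)\|\le Cr^{-C}$. The Vandermonde inversion of Appendix B.2 gives continuous matrices $J_j(t)$ with
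$$\Pi(\zeta)=\sum_{j=1}^gH[\omega_j]J_j(t),\qquad\|J_j(t)\|\le Cr^{-C}.$$
Define
$$Y_\xi=\frac1{2\pi i}\oint_{|\zeta-1|=2r}\ \sum_{j=1}^g\widetilde\chi_{\omega_j}J_j(t)\,\frac{d\zeta}{\zeta-\xi}.$$
Cauchy's formula for $\Pi(\zeta)\zeta^{-k}$ and (9) give (6). The bound (10) gives (7). $\square$

**Lemma B.3 (All windows).** Let Assumption 2.1 hold. Let $0<T_1<T_2<\cdots$ be integers with $L_l:=T_{l+1}-T_l\ge T_l/2$, and let each $(\delta_l,L_l)$ be admissible. There is a real series $E$ with $M(S\Lambda+E)=I$ and
$$\|E_k\|\le e^{-\delta_l^6L_l/4}\qquad\text{for }T_l+\delta_lL_l\le k\le T_{l+1}-\delta_lL_l.\tag{11}$$
Its coefficients of index below $T_{l+1}$ depend only on $T_1,\dots,T_{l+1}$ and $\delta_1,\dots,\delta_l$.

*Proof.* By (5), every series $E=\Pi Z^0+HY$ satisfies $M(S\Lambda+E)=I$. Starting from $Y^{(1)}=0$, we construct real polynomials $Y^{(l)}$ of degree at most $T_l$ with
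$$\|Y^{(l)}(z)\|\le z^{T_l}\sum_{j<l}e^{-\sqrt{L_j}}\le z^{T_l}\qquad(z\ge1).\tag{12}$$
The second inequality holds for small $\delta_0$, because $L_j\ge\max(\delta_0^{-12},j/2)$.

Suppose $Y^{(l)}$ is given, and drop the subscripts on $T,L,\delta$. Let $k=T+a$ with $\delta L\le a\le(1-\delta)L$.

Compute $(\Pi Z^0)_k$ by Cauchy's formula on the slit disc with $\{|\xi-1|\le r\}$ removed. The boundary outside the small circle contributes $O(r^{-C}(1+r)^{-k})$.

Next, $\|H\|\le C|z|^n$ for $|z|\ge1$, and $a>n$. Pushing the contour to infinity gives
$$(HY^{(l)})_k=\frac1{2\pi i}\int_1^\infty(H_+-H_-)(\xi)\,Y^{(l)}(\xi)\,\xi^{-k-1}d\xi,$$
where $H_\pm=\Pi H_\pm$ are the values on the two sides of the cut. By (12), the part $\xi>1+r$ contributes $O((1+r)^{-a})$.

Together these give
$$(\Pi Z^0+HY^{(l)})_{T+a}=\int\Pi(\xi)\xi^{-a}\,d\nu(\xi)+O\big(r^{-C}e^{-r\delta L/2}\big).$$
Here $\nu$ is a matrix measure on the small circle and the segment $[1,1+r]$, and it does not depend on $a$. Since $T\le2L$, its total variation is at most $Cr^{-C}(1-r)^{-T}\le e^{5rL}$.

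Taking real parts coefficientwise, set
$$Y^{(l+1)}=Y^{(l)}-z^T\operatorname{Re}\int Y_\xi\,d\nu(\xi).$$
By (7) and $5rL\ge\sqrt L$, this preserves (12). By (6), the new coefficient of index $T+a$ has norm at most
$$e^{-5rL}+Cr^{-C}e^{-r\delta L/2}\le e^{-r\delta L/4}.$$
Later steps change no coefficient of index below $T_{l+1}$. Let $Y$ be the coefficientwise limit. $\square$

### B.4. Proof of Theorem 3.2

For (a), apply Lemma B.3 with $\delta_l=\delta$ and $T_l=2^l\lceil\delta^{-12}\rceil$. Since $d=0$, the series $y=Ex_0$ is a trajectory. The times not covered by (11) lie in $[0,T_1)$ or in one of the intervals $(T_l-\delta T_l/2,\ T_l+\delta T_l)$. They have upper density at most $4\delta$. On the $l$-th window we have $k\le2L_l$, so (11) gives the stated bound.

Part (b) follows from $(Py)_k=\Lambda_kx_0$ and (3). $\square$

### B.5. Proof of Theorem 3.3

The lower bound rests on the fact that a large disturbance must remain visible at many times.

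**Lemma B.4 (Persistence).** For $0<\beta<1$, there is $C_\beta>1$ with the following property. If a real sequence has $|f_0|>C_\beta^{N+1}$, then
$$\max(|f_k|,|\Delta^\beta f_k|)>1$$
for more than a third of the indices $0\le k\le N$.

*Proof.* Assume $f_0>0$. On pairs $\tau,j\ge0$ of equal parity, define $h$ by $h(2k,0)=f_k$, by $h(\tau,j)=0$ for $j>\tau$, and by
$$h(\tau+1,j)=h(\tau,j-1)+b_jh(\tau,j+1)\qquad(j\ge1).\tag{13}$$
Then $h(\tau,\tau)=f_0$. By (F3),
$$\Delta^\beta f_k=f_k-\beta h(2k-1,1)\qquad(k\ge1).$$

Let $\eta_0=2$, $\eta_1=-3/\beta$, and $\eta_{j+1}=(\eta_{j-1}-\eta_j)/b_j$. Then
$$\hat h(\tau,j)=h(\tau,j)+(-1)^{(\tau-j)/2}\eta_j$$
also satisfies (13). Since $\inf_jb_j>0$, we have $|\eta_j|\le C_0^{j+1}$ for some $C_0>1$. Take $C_\beta=C_0^2$. Then $\hat h(\tau,\tau)>0$ for all $\tau\le2N$.

Let $\sigma_\tau$ count the sign changes in the row $(\hat h(\tau,j))_{j\le\tau}$, ignoring zeros. For $\tau<2N$, row $\tau+1$ is obtained from row $\tau$ in three steps:

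1. Going from left to right, add to each entry except the last a positive multiple of its right neighbor.
2. Multiply the last entry by a positive number.
3. If $\tau$ is odd, prepend one entry.

The first two steps cannot create a sign change. Hence
$$\sigma_0=0,\qquad\sigma_{2k+1}\le\sigma_{2k},\qquad\sigma_{2k}\le\sigma_{2k-1}+1.$$

Call $k\in[1,N]$ *small* if $|f_k|\le1$ and $|\Delta^\beta f_k|\le1$. For such $k$, we have $|h(2k-1,1)|\le2/\beta$. So rows $2k-1$ and $2k$ both begin with an entry of sign $(-1)^k$. Both end with a positive entry, which gives
$$\sigma_{2k-1}\equiv\sigma_{2k}\equiv k\pmod2.$$
Thus $\sigma_{2k}\le\sigma_{2k-1}$ when $k$ is small. Also $\sigma_{2k+1}\le\sigma_{2k}-1$ when both $k$ and $k+1$ are small.

Let $N'$ be the number of indices in $[1,N]$ that are not small. At least $N-1-2N'$ adjacent pairs are small, so
$$0\le\sigma_{2N}\le N'-(N-1-2N').$$
Counting the index $0$ as well gives $N'+1\ge(N+2)/3$. $\square$

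*Proof of (a).* By (2), $\Lambda v$ is bounded in probability.

Fix a coordinate $i$ and put $\beta=\alpha_i$. By the dynamics, $\Delta^\beta x^i_k$ is bounded in probability. Call $k$ *bad* if $\max(|x^i_k|,|\Delta^\beta x^i_k|)>K$. Choose $K$ so that each time is bad with probability at most $1/60$, and so that $\mathbb P(|w^i_0|>K)\le1/4$.

Let $\mathcal E_t$ be the event that, for some $j\le t$, at least a sixth of the times in $[j,t]$ are bad. On each sample path, choose such intervals greedily from the right. They are disjoint and cover all $t\le T$ for which $\mathcal E_t$ holds. Therefore
$$\sum_{t\le T}\mathbb P(\mathcal E_t)\le(T+1)/10.$$
In particular, $\mathbb P(\mathcal E_t)\le1/8$ for infinitely many $t$. Fix such a $t$.

Let $\mu_j$ be the conditional probability of $\mathcal E_t$ given the seed and $v_0,\dots,v_j$, obtained by integrating out the later noise. By Doob's inequality, with probability at least $1/2$ we have $\mu_j<1/4$ for all $j\le t$. Fix an outcome with this property. Since $\mu_t$ is the indicator of $\mathcal E_t$, the event $\mathcal E_t$ fails for it.

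Let $1\le j\le t$. Because $\mu_{j-1}<1/4$, there is another outcome with the same seed and the same $v_0,\dots,v_{j-1}$, for which $\mathcal E_t$ fails and $|\tilde v^i_j|\le K$. The two trajectories agree before time $j$, and their states at time $j$ differ by $v_j-\tilde v_j$. Fewer than a third of the times in $[j,t]$ are bad for at least one of them. Lemma B.4, applied to $f_k=(x^i_{j+k}-\tilde x^i_{j+k})/(2K)$, now gives
$$|v^i_j|\le3KC_\beta^{t-j+1}.$$

These bounds hold simultaneously for $1\le j\le t$ with probability at least $1/2$. By independence,
$$\prod_{a=1}^t\mathbb P\big(|w^i_0|\le3KC_\beta^a\big)\ge\tfrac12.$$
Since $t$ can be arbitrarily large, $\sum_a\mathbb P(|w^i_0|>3KC_\beta^a)<\infty$. This is equivalent to $\mathbb E\log^+|w^i_0|<\infty$. $\square$

*Proof of (b).* Let the seed consist of independent fair bits $\theta_0,\theta_1,\dots$. Define the nested random grids
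$$\mathcal T_l=2^l\mathbb Z+\sum_{i<l}\theta_i2^i.$$
For each disturbance time $j\ge0$, let $T^j_l$ be the unique integer in $[3\cdot2^l,4\cdot2^l)$ with $j+T^j_l\in\mathcal T_l$. The window lengths lie between $2\cdot2^l$ and $5\cdot2^l$.

Put $\delta_l=l^{-7/6}$. Starting from a sufficiently large fixed level $l_0$, Lemma B.3 applies and gives a series $E^j$. Define
$$y=S\Lambda v+\sum_{j\ge0}z^jE^jv_j.\tag{14}$$
This satisfies $My=v$, and $y_k$ depends only on the seed and $v_0,\dots,v_k$. The controller recovers these disturbances from (1) and plays the input component of (14). Since $F(0)=I$, the input and $v$ determine the state. So (14) is the closed-loop trajectory.

The first term is bounded in probability because $S$ is a polynomial. For the second, fix $\varepsilon>0$ and choose $l_1\ge l_0$ with $\sum_{l\ge l_1}(10\delta_l+2^{-l})\le\varepsilon$. For each $k$, with probability at least $1-\varepsilon$,
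$$\operatorname{dist}(k,\mathcal T_l)\ge5\delta_l2^l\qquad\text{for all }l\ge l_1.$$

On this event, every age $a=k-j\ge4\cdot2^{l_1}$ lies in the range (11) of a window of level $l\ge l_1$. Here $3\cdot2^l\le a<8\cdot2^l$, so $\|E^j_a\|\le e^{-ca/\log^7(a+2)}$. For the finitely many smaller ages, $E^j_a$ takes finitely many values as $j$ and the seed vary. On this event, the second term of (14) at time $k$ therefore has norm at most
$$C_\varepsilon\sum_{a=0}^ke^{-ca/\log^7(a+2)}|v_{k-a}|.$$
Uniformly in $k$, this is stochastically dominated by
$$C_\varepsilon\Big(|x_0|+\sum_{a\ge0}e^{-ca/\log^7(a+2)}|w_a|\Big).$$
Condition (4) gives $\sum_a\mathbb P\big(\ell>\tfrac c2a/\log^7(a+2)\big)<\infty$. By Borel–Cantelli, the last series converges almost surely. Since $\varepsilon$ was arbitrary, $y$ is bounded in probability. $\square$

*Proof of (c).* Necessity is part (a). For sufficiency, take $B^+$ with $BB^+=I$. For $N\ge0$, put
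$$Z^{[N]}=\begin{bmatrix}s^NI\\ z^{-1}B^+(s^NF-I)\end{bmatrix}.$$
This is a power series with $MZ^{[N]}=I$. For $0<\beta<1$ and $k\ge N+1$, Euler's beta integral gives
$$|\psi(N+\beta,k)|=\frac{\sin\pi\beta}{\pi}\int_0^1t^{k-1-N-\beta}(1-t)^{N+\beta}dt.$$
Since $t(1-t)\le1/4$, the sum over $k\ge2N+2$ is at most $4^{-N}/\beta$. Hence $\sum_{a>2N}\|Z^{[N]}_a\|\le C4^{-N}$.

Let $N(v)=\lceil\log^+|v|\rceil$, and implement $y=\sum_jz^jZ^{[N(v_j)]}v_j$ as in (b). Apart from the bounded response to $x_0$, the variable $|y_k|$ is stochastically dominated by
$$\sum_{a\ge0}\|Z_a^{[N(w_a)]}\|\,|w_a|.$$
The terms with $a>2N(w_a)$ have total expectation at most $C\,\mathbb E[4^{-N(w_0)}|w_0|]\le C$. If $\mathbb E\ell<\infty$, there are almost surely only finitely many other terms. The series is therefore finite almost surely. $\square$

### B.6. Proofs of Corollary 3.4 and Proposition 3.5

*Proof of Corollary 3.4.* A finite moment of positive order implies (4). This settles the case $d=0$.

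Let $d\ge1$. The variable $(\Lambda v)_k$ has the law of $\Lambda_kx_0+\sum_{a<k}\Lambda_aw_a$. By symmetry, it is bounded in probability exactly when both summands are. By (F4) and (3), the second summand is bounded in probability exactly when
$$\sum_{a\ge1}\mathbb E\min\big(1,a^{-2(1+\gamma_*)}W^2\big)<\infty.$$
This fails if $\gamma_*\le-1/2$. If $\gamma_*>-1/2$, then $\Lambda_kx_0\to0$. In that case the sum over $a$ is bounded for $|W|\le1$, and comparable to $|W|^{1/(1+\gamma_*)}$ for $|W|\ge1$. Theorem 3.3(a) and (b) complete the proof. $\square$

*Proof of Proposition 3.5.* The closed loop is $y=Zv$ for a power series $Z$ with $MZ=I$. If $y$ is bounded in probability, (F4) and the tail assumption give $\sum_a\|Z_a\|^p<\infty$. Since $p\le1$, the series $Z$ is continuous on the closed disc, and
$$-[A,B]\,Z(1)=I.$$
This is impossible in case (a).

In case (b), we may increase $p$ to $1/(1+\max_i\alpha_i)>1/2$. Since $\operatorname{rank}B<n$, some entry $f$ in a state row $i$ of $Z$ has $f(1)\ne0$. The identity $MZ=I$ shows that $s^{\alpha_i}f$ also has coefficients in $\ell^p$. On the unit circle, $|s|^2=-s^2/z$, so
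$$s^{\alpha_i}=\frac{\bar f\cdot s^{\alpha_i}f-z^{-1}s^{2+\alpha_i}}{|f|^2+|s|^2}.$$
The denominator never vanishes, and $s^{2+\alpha_i}$ has coefficients $O(k^{-3-\alpha_i})$. By (F5), $s^{\alpha_i}$ has coefficients in $\ell^p$. But these coefficients are of exact order $k^{-1-\alpha_i}$ and $p(1+\alpha_i)\le1$, a contradiction. $\square$

### B.7. Proof of Theorem 3.6

By the Vandermonde argument in Appendix B.2, powers of $s$ whose exponents are distinct modulo $1$ are linearly independent over $\mathbb R(z)$.

*Proof of (a).* Assumption 2.1 follows from the Hautus test for $(A,B)$ and from $F(0)=I$.

By Brunovský (1970), static feedback and constant changes of state and input coordinates split $(A,B)$ into chains, together with inputs that act on nothing. The longest chain has length $\kappa$. Since $D=s^\alpha I$, the same transformations apply to (1). They preserve $d$ and $\gamma_*$.

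A chain of length $h$ has the equations
$$s^\alpha x^j-zx^{j+1}=v^j\qquad(1\le j\le h),$$
where $x^{h+1}$ denotes its input. Its homogeneous solutions are multiples of $(z^h,z^{h-1}s^\alpha,\dots,s^{h\alpha})$. Different chains can be excited independently. Hence a nonzero relation exists exactly when two of $0,\alpha,\dots,\kappa\alpha$ agree modulo $1$, that is, when $q\le\kappa$.

In that case, telescoping along the longest chain gives
$$s^{q\alpha}x^1-z^qx^{q+1}=\sum_{j=1}^qz^{j-1}s^{(q-j)\alpha}v^j.$$
The left side is a relation, so the filter on the right is a polynomial combination of the rows of $\Lambda$. Since $q\ge2$, it contains the entry $z^{q-2}s^\alpha$. Thus $\gamma_*\le\alpha$.

Conversely, set $x^1=0$ in each chain, set the unused inputs to zero, and solve for the other coordinates. This gives a right inverse $Z$ of $M$ over $\mathbb R[z^{-1},s^\alpha]$. Since $\Lambda=PZ$, every exponent of $\Lambda$ is a nonnegative integer combination of $1$ and $\alpha$. Thus $\gamma_*\ge\alpha$.

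For the last claim, choose $K$ so that all eigenvalues of $A+BK$ equal $-\alpha$. The closed-loop determinant is $(s^\alpha+\alpha z)^n$. On the closed disc,
$$|s^\alpha+\alpha z-1|\le\sum_{j\ge2}|\psi(\alpha,j)|=1-\alpha,$$
so the determinant does not vanish there. By (F1), the closed-loop response is $O(k^{-1-\alpha})$. The computation in the proof of Corollary 3.4 then gives boundedness in probability. $\square$

*Proof of (b).* If node $i$ is unreachable, then $x^i=0$ is a nonzero relation.

Suppose all nodes are reachable. Put $t_i=zs^{-\alpha_i}$ and $\Theta=\operatorname{diag}(t_i)$. A relation $(\varphi_x,\varphi_u)$ satisfies
$$\varphi_x(I-\Theta A)^{-1}\Theta B+\varphi_u=0.\tag{15}$$
Distinct monomials in the $t_i$ have exponents of $s$ that are distinct modulo $1$. So the $t_i$ are algebraically independent over $\mathbb R(z)$, and (15) holds with the $t_i$ regarded as indeterminates. Expand it as a power series in them. The constant term gives $\varphi_u=0$.

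Suppose $(\varphi_x)_i\ne0$. Take a shortest path $i_1\to\cdots\to i_h=i$ from the set of actuated nodes. The coefficient of $t_{i_1}\cdots t_{i_h}$ in (15) is a sum over orderings of these nodes that form a path starting at an actuated node. Node $i_j$ has distance $j-1$ from the actuated set, so it cannot occur before position $j$. Only the original ordering remains, and the coefficient is
$$(\varphi_x)_i\,A_{i_hi_{h-1}}\cdots A_{i_2i_1}\,B_{i_1,\cdot}\ne0.$$
This contradicts (15). Hence $d=0$. $\square$
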